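# A short proof of the bound relationships for a multi-echelon capacitated location–distribution problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the chain of bounds stated by Gendron and Semet for a multi-echelon location–distribution problem. The chain compares an arc-based model, a path-based model, their binary and linear programming (LP) relaxations, and a simple plant location problem (SPLP). The main difficulty is to turn a solution of the SPLP, or of its LP relaxation, into one that respects the assignment of each satellite to at most one depot. The original proof uses three exchange arguments for this purpose. We replace them by a single formula: customers and satellites all choose their depots by the same greedy rule, and a set inclusion shows that their choices are compatible. Integral and fractional solutions are treated together. We obtain a self-contained proof of the whole chain, including the fact that each inequality can be strict.

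*Keywords:* Two-echelon location; Single assignment; Relaxations; Simple plant location problem; Greedy assignment

## 1. Introduction

This paper concerns a location–distribution problem that Gendron and Semet [1] drew from the operations of a mail-order company. Goods travel from depots to satellites and then to customers. Each customer is served by one satellite, and each satellite is supplied by at most one depot. The company pays for open depots, vehicles, batches handled at the satellites and final deliveries.

The main result of [1], Proposition 11 of that paper, compares an arc-based model $M_{\rm arc}$, a path-based model $M_{\rm path}$ and a simple plant location problem (SPLP) $M_{\rm splp}$. Write $Z$ for the optimal value, $LP$ for the linear programming relaxation, and $BIN$ for the relaxation in which only the 0–1 variables remain integral. For positive demands and capacities and nonnegative costs, the result is that

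$$
\begin{aligned}
Z(M_{\rm path})=Z(M_{\rm arc})&\ge Z(BIN(M_{\rm arc}))=Z(BIN(M_{\rm path}))=Z(M_{\rm splp})\\
&\ge Z(LP(M_{\rm splp}))\ge Z(LP(M_{\rm path}))\ge Z(LP(M_{\rm arc})),
\end{aligned}\tag{$*$}
$$

and that each inequality is strict on some instance.

We give a simpler proof of this result. Most of the work in [1] lies in passing from the SPLP to the path-based model. It takes a rerouting argument with three cases, an iterated exchange for integral solutions and another for fractional solutions (Propositions 8–10 there). We instead write the required solution down directly. Given the extent to which each depot is open, every customer and every satellite independently collects up to one unit from its cheapest depots. Suppose that a customer's best path from depot $i$ passes through satellite $j$. Any depot that $j$ prefers to $i$ is then also preferred by the customer, so the customer takes no more from $i$ than $j$ does. This is exactly the forcing constraint of the path-based model. The argument needs no rerouting or iteration, and it also covers a case missed by the fractional exchange in [1] (see the end of Section 6).

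Two-level location models have been widely studied. Aardal et al. [2] investigate their polyhedra, and Chardaire et al. [3] derive bounds under single assignment. For the uncapacitated problem with single assignment, Gendron et al. develop a Lagrangian method with a single-level subproblem [4] and compare several formulations [5]. We know of no proof of $(*)$ other than that of [1]. From that paper we keep the models, the maps between arc and path variables, and the definition of the SPLP through cheapest satellites, and we prove all that we need about them. The greedy rule is Dantzig's rule for the continuous knapsack problem [6]. Its use for assigning customers to fractionally open facilities is standard; see, for example, Byrka and Aardal [7]. Our contribution is to apply it to the satellites as well and to compare the two assignments.

Section 2 fixes the notation, and Sections 3 and 4 give the two formulations. Section 5 compares their LP relaxations. The greedy construction is in Section 6. Section 7 assembles $(*)$, and Section 8 contains closing remarks.

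## 2. Notation and definitions

Let $D$, $S$ and $L$ be the finite sets of depots, satellites and customers, indexed by $i$, $j$ and $l$. The network has some arcs $(i,j)$ and some arcs $(j,l)$. A *path* is a triple $(i,j,l)$ for which both arcs exist. Variables, sums and constraints range only over existing arcs and paths.

We write $D_j^S$ and $L_j^S$ for the depots and the customers adjacent to satellite $j$. The set of customers joined by a path to depot $i$ is $L_i^D$, and the set of depots joined by a path to customer $l$ is $D_l^L$.

Customer $l$ requests $n_l>0$ units of total volume $v_l>0$, and we put $v(L')=\sum_{l\in L'}v_l$. A batch holds $Q>0$ units. Vehicles supplying depots have volume $P>0$, and those supplying satellites have volume $R>0$. The costs, all nonnegative, are:

- $f_i$ for opening depot $i$;
- $g_j$ per batch at satellite $j$;
- $d_i$ per vehicle supplying depot $i$;
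- $e_{ij}$ per vehicle on arc $(i,j)$;
- $c_{jl}$ for serving customer $l$ from satellite $j$.

For a model $M$, the relaxation $BIN(M)$ allows the general integer variables to be nonnegative reals. In $LP(M)$, the binary variables are also relaxed to $[0,1]$. An infeasible model has value $+\infty$.

**Definition 1.** Two models are *equivalent* if their values agree on every instance. One model *dominates* another if its value is never smaller and is larger on some instance.

In all examples, unspecified costs are $0$, and unspecified demands, volumes and capacities are $1$.

## 3. Arc-based formulation

Binary variables $Y_i$, $W_{ij}$ and $X_{jl}$ select depots and arcs, and $V_{ij}\ge0$ is the volume on arc $(i,j)$. Nonnegative integer variables $U_j$, $T_i$ and $H_{ij}$ count batches and vehicles. The model $M_{\rm arc}$ of [1], with its constraints regrouped, is

$$\min\ \sum_i f_iY_i+\sum_j g_jU_j+\sum_i d_iT_i+\sum_{i,j}e_{ij}H_{ij}+\sum_{j,l}c_{jl}X_{jl}\tag{1}$$

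subject to the following, for all values of the free indices:

$$\sum_j X_{jl}=1,\tag{2}$$

$$\sum_i W_{ij}\le1,\tag{3}$$

$$W_{ij}\le Y_i,\tag{4}$$

$$\sum_j V_{ij}\le v(L_i^D)\,Y_i,\tag{5}$$

$$\sum_l n_lX_{jl}\le QU_j,\qquad \sum_jV_{ij}\le PT_i,\qquad V_{ij}\le RH_{ij},\tag{6}$$

$$\sum_iV_{ij}=\sum_l v_lX_{jl},\qquad V_{ij}\le v(L_j^S)\,W_{ij},\qquad X_{jl}\le\sum_iW_{ij}.\tag{7}$$

## 4. Path-based formulation

The model $M_{\rm path}$ keeps the variables $Y,W,U,T,H$ and has a binary variable $X_{ijl}$ for each path. It consists of (1)–(6), where $X_{jl}$ and $V_{ij}$ now abbreviate

$$X_{jl}=\sum_iX_{ijl},\qquad V_{ij}=\sum_l v_lX_{ijl},\tag{8}$$

together with the following constraints in place of (7):

$$X_{ijl}\le W_{ij}.\tag{9}$$

**Proposition 2.** *$M_{\rm arc}$ is equivalent to $M_{\rm path}$, and $BIN(M_{\rm arc})$ is equivalent to $BIN(M_{\rm path})$.*

**Proof.** Given a feasible path solution, define the arc variables by (8). The equation in (7) holds identically. Its two inequalities follow by summing (9) over $l$ with weights $v_l$, and over $i$. By (2), each $X_{jl}$ lies in $[0,1]$, and it is integral if the $X_{ijl}$ are. This gives a feasible arc solution of the same cost.

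Conversely, given a feasible arc solution with $W$ and $X$ binary, put $X_{ijl}=W_{ij}X_{jl}$. These values are binary and satisfy (9). Since (1)–(6) are common to both models, it remains to check (8). Fix $j$. If all $W_{ij}$ vanish, then so do all $X_{jl}$ and $V_{ij}$, by (7). Otherwise, by (3), exactly one depot $i$ has $W_{ij}=1$, and by (7) its arc carries the whole volume $\sum_l v_lX_{jl}$. In both cases (8) holds.

Neither map changes $U$, $T$ or $H$, so both equivalences follow. $\square$

## 5. Comparison of relaxations

From now on, when we specify a solution of a relaxation, unlisted flow, assignment and design variables are zero, and $U,T,H$ are chosen to make (6) tight.

**Proposition 3.** *$LP(M_{\rm path})$ dominates $LP(M_{\rm arc})$.*

**Proof.** The first map in the proof of Proposition 2 also applies to fractional solutions, which gives the inequality.

For strictness, let $\mathcal E$ be the instance with depots $\alpha,\beta$, satellites $1,2,3$ and customers $p,q$. All depot–satellite and satellite–customer arcs are present except $(\alpha,3)$ and $(3,p)$, and

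$$f_\alpha=e_{\beta1}=e_{\beta2}=1,\qquad v_q=2.$$

In a feasible solution of $LP(M_{\rm path})$, let $t=X_{\alpha1p}+X_{\alpha2p}\le1$. Constraints (9) and (4) give $Y_\alpha\ge t/2$, while (2) and (6) give $H_{\beta1}+H_{\beta2}\ge1-t$. The cost is therefore at least $1-t/2\ge1/2$.

In $LP(M_{\rm arc})$, serve $q$ at no cost by setting $Y_\beta=W_{\beta3}=X_{3q}=1$ and $V_{\beta3}=2$. Serve $p$ by setting

$$X_{1p}=V_{\alpha1}=1,\qquad Y_\alpha=W_{\alpha1}=\tfrac13,\qquad W_{\beta1}=\tfrac23.$$

Since $v(L_\alpha^D)=v(L_1^S)=3$, this solution is feasible. Its cost is $1/3$. $\square$

## 6. SPLP reformulation of $BIN(M_{\rm path})$

Define the cost of a path by

$$C_{ijl}=a_{jl}+v_lb_{ij},\qquad\text{where}\quad a_{jl}=c_{jl}+\frac{n_lg_j}{Q},\quad b_{ij}=\frac{d_i}{P}+\frac{e_{ij}}{R}.\tag{10}$$

By (6) and (8), the objective (1) of a path solution is at least

$$\sum_if_iY_i+\sum_{i,j,l}C_{ijl}X_{ijl},\tag{11}$$

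with equality when (6) is tight.

For each $l$ and each $i\in D_l^L$, let $C_{il}=\min_jC_{ijl}$, and let $j(i,l)$ be any satellite attaining the minimum. The model $M_{\rm splp}$ has binary variables $Y_i$ and $x_{il}$, $i\in D_l^L$:

$$\min\Big\{\sum_if_iY_i+\sum_{i,l}C_{il}x_{il}\ :\ \sum_ix_{il}=1\ \ \forall l,\quad x_{il}\le Y_i\ \ \forall i,l\Big\}.\tag{12}$$

We now describe the greedy rule. Given $Y\in[0,1]^D$ and a set $K\subseteq D$ with a total order $\prec$, the *greedy vector* of $(K,\prec)$ is

$$\varphi_i=\min\Big\{Y_i,\ \max\Big\{0,\ 1-\sum_{k\in K:\,k\prec i}Y_k\Big\}\Big\},\qquad i\in K.\tag{13}$$

Clearly $0\le\varphi_i\le Y_i$, and $\varphi$ is binary if $Y$ is. If $s$ denotes the sum in (13), then $\varphi_i=\min\{1,s+Y_i\}-\min\{1,s\}$. Telescoping gives

$$\sum_{i\in K}\varphi_i=\min\Big\{1,\sum_{i\in K}Y_i\Big\}.\tag{14}$$

**Proposition 4.** *For every feasible solution $(\bar x,Y)$ of $LP(M_{\rm splp})$, there is a feasible solution of $LP(M_{\rm path})$ with the same $Y$ and no greater cost, in which $W$ and $X$ are binary if $Y$ is.*

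**Proof.** Number the depots. For each satellite $j$, order $D_j^S$ by increasing $b_{ij}$. For each customer $l$, order $D_l^L$ by increasing $C_{il}$. Break all ties by depot number, and call the resulting orders $\prec_j$ and $\prec_l$. Let $(W_{ij})_i$ and $(x_{il})_i$ be their greedy vectors, and put

$$X_{ijl}=\begin{cases}x_{il}&\text{if }j=j(i,l),\\0&\text{otherwise.}\end{cases}$$

These values lie in $[0,1]$ and are binary if $Y$ is.

*Feasibility.* We have $\sum_{i\in D_l^L}Y_i\ge\sum_i\bar x_{il}=1$, so (14) gives (2). It also gives (3). The bound $\varphi_i\le Y_i$ gives (4), and it gives (5) because $\sum_jV_{ij}=\sum_lv_lx_{il}$.

To prove (9), let $j=j(i,l)$ and suppose that $k\prec_j i$. Then $(k,j,l)$ is a path, and

$$C_{kl}\le a_{jl}+v_lb_{kj}\le a_{jl}+v_lb_{ij}=C_{il}.$$

If $C_{kl}=C_{il}$, then $b_{kj}=b_{ij}$ because $v_l>0$, so $k$ has the smaller number. Hence

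$$\{k:k\prec_ji\}\subseteq\{k:k\prec_li\}.$$

Enlarging the set of predecessors of $i$ cannot increase (13). Thus $x_{il}\le W_{ij}$, which is (9).

*Cost.* By (11), our solution costs $\sum_if_iY_i+\sum_{i,l}C_{il}x_{il}$. It remains to recall why greedy assignment is optimal. Fix $l$, and let $m$ be the last depot under $\prec_l$ with $x_{ml}>0$. Before $m$ we have $x_{il}=Y_i\ge\bar x_{il}$, and after $m$ we have $x_{il}=0\le\bar x_{il}$. Both vectors sum to $1$, so

$$\sum_iC_{il}(\bar x_{il}-x_{il})=\sum_i(C_{il}-C_{ml})(\bar x_{il}-x_{il})\ge0.\qquad\square$$

Both comparisons between the SPLP and the path-based model now follow.

**Proposition 5.** *$M_{\rm splp}$ and $BIN(M_{\rm path})$ are equivalent, and $LP(M_{\rm splp})$ dominates $LP(M_{\rm path})$.*

**Proof.** Proposition 4 gives

$$Z(M_{\rm splp})\ge Z(BIN(M_{\rm path}))\quad\text{and}\quad Z(LP(M_{\rm splp}))\ge Z(LP(M_{\rm path})).$$

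In a feasible solution of $BIN(M_{\rm path})$, each customer $l$ uses exactly one path $(i,j,l)$, and $Y_i=1$ by (9) and (4). Assigning $l$ to $i$ gives a feasible solution of (12). Its cost is at most (11), since $C_{il}\le C_{ijl}$. This proves the equivalence.

For strictness, return to $\mathcal E$. There $C_{\beta p}=1$, so every feasible solution of $LP(M_{\rm splp})$ costs at least $Y_\alpha+x_{\beta p}\ge x_{\alpha p}+x_{\beta p}=1$. On the other hand,

$$Y_\beta=W_{\beta3}=X_{\beta3q}=1,\qquad Y_\alpha=W_{\alpha1}=W_{\alpha2}=X_{\alpha1p}=X_{\alpha2p}=\tfrac12$$

is feasible for $LP(M_{\rm path})$; in particular, (5) at $\alpha$ reads $1\le3/2$. Its cost is $1/2$. $\square$

We can now describe the case missed in [1]. The proof of Proposition 10 there takes $W_{ij}=\max_lX_{ijl}$ and infers from a violation of (3) that two assignment variables sum to more than $1$. This inference can fail. Take one satellite adjacent to depots $1,2,3$ and customers $1,2,3$, with all costs zero. The solution with $Y_i=1/2$ for all $i$ and $x_{il}=1/2$ for $i\ne l$ is optimal for $LP(M_{\rm splp})$. It gives $\sum_iW_{ij}=3/2$, although no two assignment variables sum to more than $1$. In Proposition 4, constraint (3) holds by construction.

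## 7. Summary of bound relationships

We can now state the main result, which is Proposition 11 of [1].

**Proposition 6.** *For every instance with positive demands and capacities and nonnegative costs,*

$$
\begin{aligned}
Z(M_{\rm path})&=Z(M_{\rm arc})\\
&\ge Z(BIN(M_{\rm arc}))=Z(BIN(M_{\rm path}))=Z(M_{\rm splp})\\
&\ge Z(LP(M_{\rm splp}))\\
&\ge Z(LP(M_{\rm path}))\\
&\ge Z(LP(M_{\rm arc})).
\end{aligned}
$$

*Each of the four inequalities is strict on some instance.*

**Proof.** The equations come from Propositions 2 and 5. The last two inequalities and their strictness come from Propositions 5 and 3. The first two inequalities hold by the definition of a relaxation, so only their strictness remains.

For the first, take a network consisting of a single path, with $g_j=1$ and $Q=2$. The objective is $U_j$, and (6) requires $U_j\ge1/2$. Thus $Z(M_{\rm arc})=1$ and $Z(BIN(M_{\rm arc}))=1/2$.

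For the second, we use the familiar triangle instance of the SPLP (see [8] for fractional examples). Let $D$, $S$ and $L$ be copies of $\{1,2,3\}$, with arcs $(i,j)$ for $i\ne j$, arcs $(j,l)$ for $j=l$, and all $f_i=1$. No depot reaches every customer, so $Z(M_{\rm splp})\ge2$. Setting every variable of (12) to $1/2$ gives $Z(LP(M_{\rm splp}))\le3/2$. $\square$

## 8. Conclusion

We have proved the bound relationships of Gendron and Semet with one greedy construction in place of three exchange arguments. The construction works because the path costs (10) have the form $a_{jl}+v_lb_{ij}$, so that all customers agree on the ranking of the depots through a given satellite.

None of the maps in the proof changes $Y$. The equations and weak inequalities of Proposition 6 therefore remain valid if the same constraints on $Y$ alone, such as a budget or a limit on the number of depots, are added to every model.
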